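\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}

\title{\textbf{Nonconvex Variance Reduction\\ at the Rate of the Best Preconditioner}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of an average $P$ of $n$ smooth, nonnegative, possibly nonconvex functions on $\R^d$. The known guarantees for {\tt Scaled SARAH} and {\tt Scaled L-SVRG} are worse than those for their unscaled versions by a factor $\Gamma/\alpha$, the range of the preconditioner. We give a first-order method that instead competes with the best preconditioner in that range. Let $D_*$ be any diagonal matrix in the range in whose norm the components are $1$-smooth, and let $\Delta_0$ be the initial gap. Without knowing $D_*$, the method reaches $\|\nabla P\|_{D_*^{-1}}\le\eps$ in mean square after $\tilde\cO(\sqrt n\,\Delta_0/\eps^2+nd+d^7)$ component queries. The leading term exceeds that of {\tt SARAH} supplied with $D_*$ by one logarithm, and $\Gamma/\alpha$ enters only through logarithms. A corresponding linear rate holds under the PL condition, and the same bounds hold for block-diagonal and full preconditioners. The main tool is a procedure that turns any observed violation of smoothness by a nonnegative function into a linear inequality on $D_*^{-1}$. Earlier inequalities of this kind required convexity. We also show that an additive cost $\Omega(d)$ cannot be avoided.
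\end{abstract}

\section{Introduction}

The subject of this paper is the finite-sum problem
\begin{equation}\label{problem}
\min_{w\in\R^d}\Big\{P(w)=\frac1n\sum_{i=1}^n f_i(w)\Big\},
\end{equation}
in which the losses $f_i$ are smooth and nonnegative but need not be convex. When each $f_i$ is $L$-smooth, the recursive gradient estimator of {\tt SARAH} \cite{sarah}, as used in {\tt SPIDER} \cite{spider} and {\tt PAGE} \cite{page}, finds a point with gradient norm $\eps$ after $\cO(n+\sqrt nL\Delta_0/\eps^2)$ component gradients. This is optimal if the dimension is unrestricted \cite{peng}. The bound depends on the units in which the coordinates are measured, and a poor choice of units can make it arbitrarily large.

The usual remedy is a diagonal preconditioner. It can be built from gradients, as in {\tt Adagrad} \cite{adagrad} and {\tt Adam} \cite{adam}, or from Hutchinson's estimate of the Hessian diagonal, as in {\tt OASIS} \cite{oasis}. Sadiev et al.\ \cite{sadiev} combined such preconditioners with variance reduction and observed improved performance on badly scaled data. Their theory uses only that the preconditioner lies between $\alpha I$ and $\Gamma I$, and it loses a factor $\Gamma/\alpha$ against the unscaled method. They close by asking why scaled methods can be better than unscaled ones. We address the algorithmic form of this question: \emph{can a method for nonconvex finite sums run as fast as if it had been given the best preconditioner?}

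Guarantees of this type have been studied mainly for convex problems. Jambulapati et al.\ \cite{jambulapati} compute a near-optimal diagonal preconditioner of a positive definite matrix. The closest work to ours is the multidimensional backtracking of Kunstner et al.\ \cite{kunstner}. They observe that, for a convex function, a failed step yields a linear inequality satisfied by all valid per-coordinate step sizes. A cutting-plane method then matches the best diagonally preconditioned gradient descent up to a factor $\sqrt{2d}$. Gao et al.\ \cite{osgm} learn the preconditioner by online convex optimization, with a regret term that is polynomial in the Euclidean constants of the problem. Zhang et al.\ \cite{sosgm} extend that approach to stochastic and variance-reduced methods.

For nonconvex problems, analyses of {\tt Adagrad} and {\tt Adam} under coordinate-wise smoothness \cite{liu,jiang,xie} bound the $\ell_1$ norm of the gradient in terms of the trace of the smoothness matrix. This criterion is weaker than the one met by the best preconditioned method. There is a basic obstacle to doing better. Without convexity the valid step sizes need not form a convex set, and a failed step does not show which coordinates caused the failure. We show that nonnegativity of the losses is enough to remove this obstacle, at the price of one logarithmic factor.

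\subsection{Notation and Assumptions}

For $D\succ0$ let $\|x\|_D^2=x^TDx$. The Euclidean norm is $\|\cdot\|$. A \emph{query} returns $f_i(x)$ and $\nabla f_i(x)$ for a chosen pair $(i,x)$. The starting point is $w_0$, and we write $P^*=\inf P$ and $\Delta_0=P(w_0)-P^*$.

Fix a partition of the coordinates into blocks, and let $\Pi(A)$ be the matrix $A$ with all entries outside the diagonal blocks set to zero. Blocks of size one give diagonal preconditioners, which are the main case. A single block gives full preconditioners. Fix also $0<\alpha\le\Gamma$.

\begin{definition}
A symmetric matrix $D_*=\Pi(D_*)$ is \emph{admissible} if $\alpha I\preceq D_*\preceq\Gamma I$ and
\[
\|\nabla f_i(x)-\nabla f_i(y)\|_{D_*^{-1}}\le\|x-y\|_{D_*}\qquad\text{for all }i,x,y .
\]
\end{definition}

\begin{assumption}\label{as:main}
Every $f_i$ is differentiable and nonnegative, and an admissible matrix exists.
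\end{assumption}

If the $f_i$ are $L$-smooth and $\alpha\le L\le\Gamma$, then $LI$ is admissible. Apart from nonnegativity, Assumption~\ref{as:main} is therefore the usual smoothness assumption. Any known lower bound on the $f_i$ can replace zero after a shift. On a badly scaled problem there are admissible matrices that are far smaller than $LI$ in most coordinates. The algorithm is told $\alpha$, $\Gamma$ and the partition, and nothing else about these matrices.

\begin{assumption}[Polyak--\L ojasiewicz condition in an unknown norm]\label{as:pl}
There are an admissible $D_*$ and $\mu\in(0,1]$ such that $\|\nabla P(w)\|_{D_*^{-1}}^2\ge2\mu(P(w)-P^*)$ for all $w$.
\end{assumption}

The smallest possible $1/\mu$ is the PL condition number after optimal preconditioning. For a target accuracy $\eps$, all logarithms are collected in an integer
\begin{equation}\label{eq:ell}
\ell\ \ge\ 2+\log\Big(nd\,\frac\Gamma\alpha\Big(1+\frac{P(w_0)}{\eps^2}\Big)\Big).
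\end{equation}
The symbol $\cO$ hides absolute constants, and $\tilde\cO$ also hides powers of $\ell$.

\begin{table}[h]
\centering
\caption{Leading terms of the query bounds when some $D_*$ with $\alpha I\preceq D_*\preceq\Gamma I$ is admissible. The middle column is the cost of $\|\nabla P\|_{D_*^{-1}}\le\eps$. The right column is the cost of halving $P-P^*$ under Assumption~\ref{as:pl}. Additive terms are omitted; ours is $\tilde\cO(nd+d^7)$.}
\label{tab}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Method}&\textbf{Nonconvex}&\textbf{PL}\\\hline
{\tt PAGE} supplied with $D_*$ \cite{page}&$\sqrt n\Delta_0/\eps^2$&$\sqrt n/\mu$\\\hline
{\tt PAGE}, unscaled \cite{page}&$(\Gamma/\alpha)\sqrt n\Delta_0/\eps^2$&$(\Gamma/\alpha)\sqrt n/\mu$\\\hline
{\tt Scaled SARAH} with range $[\alpha,\Gamma]$ \cite{sadiev}&$(\Gamma/\alpha)^2\sqrt n\Delta_0/\eps^2$&$(\Gamma/\alpha)^2\sqrt n/\mu$\\\hline
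Multidimensional backtracking \cite{kunstner}&none&$n\sqrt d/\mu$ (convex $P$)\\\hline\hline
{\tt Rescaled SARAH} (this work)&$\ell\sqrt n\Delta_0/\eps^2$&$\ell\sqrt n/\mu$\\\hline
\end{tabular}
\end{table}

\subsection{Contributions}

Table~\ref{tab} compares the resulting bounds with earlier ones.

$\bullet$ \textbf{Cuts without convexity.} Suppose that a nonnegative function violates smoothness in the current norm by a sufficiently large multiple of $\ell$. With polynomially many queries to that function we find a vector along which the current preconditioner is too small, compared with \emph{every} admissible matrix (Lemma~\ref{lem:cut}). No second derivatives are used or assumed.

$\bullet$ \textbf{Rescaled SARAH.} Using these vectors, the method attains the rate of {\tt SARAH} in all admissible norms at once, up to a factor $\cO(\ell)$ and an additive term that depends on $\eps$ only logarithmically (Theorem~\ref{thm:nc}). Under the PL condition it converges linearly at a rate set by the optimally preconditioned condition number, without knowing $\mu$ (Theorem~\ref{thm:pl}). To our knowledge, these guarantees are new even for $n=1$.

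$\bullet$ \textbf{Linear models.} For losses $\phi_i(a_i^Tw)$ with arbitrary smooth $\phi_i$, and for convex losses, both the factor $\ell$ in the leading term and the term $d^7$ disappear (Corollary~\ref{cor:glm}).

$\bullet$ \textbf{Lower bound.} Every randomized method needs $\Omega(d)$ queries even when $\Delta_0/\eps^2$ is constant (Theorem~\ref{thm:lb}). So the additive term must grow polynomially with the dimension.

\medskip
\textbf{Paper outline.} Section~\ref{sec:prec} describes how the preconditioner is learned. Section~\ref{sec:alg} gives the algorithm and its guarantees, and Section~\ref{sec:lb} gives the lower bound. Sections~\ref{sec:disc} and~\ref{sec:conc} discuss the results and their limits. The proofs are in the appendices.

\section{The Preconditioner}\label{sec:prec}

The preconditioner $D$ starts at $\alpha I$ and is changed by two operations:
\begin{equation}\label{eq:updates}
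{\tt Tighten}(D,v)=D+\frac{\Pi(vv^T)}{\|v\|_{D^{-1}}^2},\qquad
{\tt Relax}(D,g)=\Big[D-\frac{\Pi(gg^T)}{2\|g\|_{D^{-1}}^2}\Big]_\alpha .
\end{equation}
Here $[\cdot]_\alpha$ raises every eigenvalue below $\alpha$ to $\alpha$, and ${\tt Relax}(D,0)=D$. In the diagonal case each operation takes $\cO(d)$ time. {\tt Relax} is applied when a gradient $g$ looks small in the current norm, and it lengthens the steps on the coordinates that carry $g$. {\tt Tighten} shortens steps, and is applied only to the following vectors.

\begin{definition}
A vector $v\ne0$ is a \emph{cut} for $D$ if $\|v\|_{D_*^{-1}}^2\le\frac14\|v\|_{D^{-1}}^2$ for every admissible $D_*$.
\end{definition}

The next lemma shows that cuts are rare, and that gradients which look small are, on average, small in every admissible norm.

\begin{lemma}\label{lem:learn}
Start from $D=\alpha I$. In any order, apply {\tt Tighten} with cuts, and apply {\tt Relax} at most $2d\ell$ times with arbitrary vectors $g_k$. Let $D_k$ be the matrix just before the $k$th {\tt Relax}. Then, for every admissible $D_*$:
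\begin{enumerate}
\item[(a)] $\alpha I\preceq D\preceq8d\ell\,D_*$ at all times;
\item[(b)] {\tt Tighten} is applied at most $6d\ell$ times;
\item[(c)] $\sum_{k:\,g_k\neq0}\|g_k\|_{D_*^{-1}}^2/\|g_k\|_{D_k^{-1}}^2\le6d\ell$.
\end{enumerate}
\end{lemma}

Cuts are obtained from failures of a smoothness test.

\begin{definition}
Let $r>0$ and $\|y-x\|_D\le r$. A function $f$ \emph{passes the test $(x,y,r)$ at level $A$} if
\[
\|\nabla f(y)-\nabla f(x)\|_{D^{-1}}\le Ar\quad\text{and}\quad|f(y)-f(x)-\ip{\nabla f(x)}{y-x}|\le Ar^2 .
\]
\end{definition}

For convex $f$, a gradient difference that violates the first inequality at level $4$ is itself a cut, by co-coercivity. This is similar to the inequality used in \cite{kunstner}. For nonconvex $f$ it is false. Take $D=I$ and $f(x)=\lambda x_1x_2$ with $\lambda$ large. This function is $1$-smooth in the norms of both $\operatorname{diag}(1,\lambda^2)$ and $\operatorname{diag}(\lambda^2,1)$, and no vector satisfies the cut inequality for both. A nonnegative function can equal $\lambda x_1x_2$ plus a constant on a large region. A cut must therefore be sought at other points and other scales.

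\begin{lemma}[Cuts without convexity]\label{lem:cut}
There are an absolute constant $C_0$ and a randomized procedure {\tt Cut} with the following property, where $K=C_0\ell$. Let Assumption~\ref{as:main} hold, and let $\alpha I\preceq D\preceq 8d\ell\,D_*$ for every admissible $D_*$. Suppose that $f_i$ fails a test $(x,y,r)$ at level $K$ and that $f_i(x)\le e^{4\ell}K^2r^2$. Then {\tt Cut} makes $\cO(d^6\ell^{14})$ queries, all to $f_i$, and with probability at least $1-e^{-6\ell}$ it returns a cut for $D$.
\end{lemma}

Here is the idea, for $D=I$ and a bounded $C^2$ function $f$. A failed test gives a parallelogram, with center $c$ and half-sides $u$ and $q$, on which the mixed difference of $f$ is large. We increase the score
\[
\frac{f(c+u+q)-f(c+u-q)-f(c-u+q)+f(c-u-q)}{(\|u\|\,\|q\|)^{1-\delta}},\qquad\delta\asymp1/\ell,
\]
by local search. At a local maximum in $c$, a signed sum $H$ of the four Hessians at the vertices is positive semidefinite. The denominator is strictly concave in the length of $q$, and this forces $H$ to have an eigenvalue of order at least $\delta K$. Also $H\preceq4D_*$ for every admissible $D_*$, so the top eigenvector of $H$ is a cut.

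The actual procedure cannot find exact local maxima and has no access to Hessians. It estimates $H$ from gradients along Gaussian probes, in the manner of Hutchinson's estimator, and learns the covariance of the probes online. The concave penalty is borrowed from the method of Ishii and Lions \cite{ishii} for elliptic equations. The probes at the four vertices are related by a reflection coupling \cite{lindvall}.

\section{\texttt{Rescaled SARAH}}\label{sec:alg}

Algorithm~\ref{alg} combines the updates \eqref{eq:updates} with the {\tt SARAH} estimator and the normalized steps of {\tt SPIDER}. All of its tests are at level $K$ and use the current $D$.

\begin{algorithm}[h]
\caption{{\tt Rescaled SARAH}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $w_0$, $\alpha$, $\eps$, and $\ell$ satisfying \eqref{eq:ell}
\State $K=C_0\ell$, \ $m=\lceil\sqrt n\rceil$, \ $\tau=\eps/26$, \ $r=\tau/K$
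\State $w=w_0$, \ $D=\alpha I$, \ $\mathcal Y=$ empty list
\While{$|\mathcal Y|<2d\ell$}\Comment{one epoch}
\State $x_0=w$, \ $v_0=\nabla P(w)$, \ $t=0$
\While{$t<m$ and $\|v_t\|_{D^{-1}}>8\tau$}
\State $x_{t+1}=x_t-rD^{-1}v_t/\|v_t\|_{D^{-1}}$
\State Draw a batch $I_t$ of $m$ independent uniform indices
\State Test $f_i$ on $(x_t,x_{t+1},r)$ for each $i\in I_t$
\State $v_{t+1}=v_t+\frac1m\sum_{i\in I_t}(\nabla f_i(x_{t+1})-\nabla f_i(x_t))$, \ $t=t+1$
\EndWhile
\State $y=x_t$; \ test every $f_i$ on $(w,y,mr)$
\If{some test failed} apply {\tt Cut} to one failed test to get $v$; \ $D={\tt Tighten}(D,v)$\label{l:cut}
\ElsIf{$P(y)\le P(w)-mr\tau$} $w=y$\label{l:desc}
\ElsIf{$\|\nabla P(y)\|_{D^{-1}}\le15\tau$} append $y$ to $\mathcal Y$; \ $D={\tt Relax}(D,\nabla P(y))$\label{l:flat}
\EndIf
\EndWhile
\State \textbf{Output:} $\hat w$ drawn uniformly from $\mathcal Y$
\end{algorithmic}
\end{algorithm}

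The preconditioner is fixed during an epoch, which costs $\cO(n)$ queries apart from {\tt Cut}. An epoch has three useful outcomes: it exposes a violation of smoothness, it decreases $P$, or it finds a gradient that is small in the current norm. The matrix $D$ need never be admissible, so some components may violate smoothness without being sampled. The test of all components at the end of the epoch limits their effect.

\begin{lemma}\label{lem:epoch}
For any $w$ and $D\succ0$, with probability at least $3/4$ an epoch meets one of the conditions in Steps~\ref{l:cut}--\ref{l:flat}.
\end{lemma}

The main result follows from the three lemmas.

\begin{theorem}\label{thm:nc}
Let Assumption~\ref{as:main} hold and let $\eps>0$. With probability at least $1-e^{-2\ell}$, {\tt Rescaled SARAH} stops after
\[
\cO\Big(\ell\,\frac{\sqrt n\,\Delta_0}{\eps^2}+nd\,\ell+d^7\ell^{15}\Big)
\]
queries and
\[
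\frac1{|\mathcal Y|}\sum_{y\in\mathcal Y}\|\nabla P(y)\|_{D_*^{-1}}^2\le\eps^2\qquad\text{for all admissible $D_*$ simultaneously.}
\]
\end{theorem}

The left side is the expectation of $\|\nabla P(\hat w)\|^2_{D_*^{-1}}$ over the final draw.

For a linear rate the method is restarted. Stage $k=0,1,\dots$ runs Algorithm~\ref{alg} with accuracy $\eps_k^2=2^{-k}P(w_0)$ and with $\ell_k=\lceil2+\log(nd(\Gamma/\alpha)(1+2^k))\rceil$. It starts from the point of least $P$ among $w_0$ and the lists of all earlier stages.

\begin{theorem}\label{thm:pl}
Let Assumptions~\ref{as:main} and~\ref{as:pl} hold, let $0<\eps<P(w_0)$, and let $\ell$ satisfy \eqref{eq:ell} with $\mu\eps$ in place of $\eps^2$. With probability at least $0.97$, the restarted method finds a point with $P(w)-P^*\le\eps$ within
\[
\cO\Big(\Big(\ell\,\frac{\sqrt n}{\mu}+nd\,\ell+d^7\ell^{15}\Big)\log\frac{2P(w_0)}{\mu\eps}\Big)
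\]
queries. The method does not use $\mu$.
\end{theorem}

For many losses {\tt Cut} can be replaced by a bisection. This covers both losses in the experiments of \cite{sadiev}: logistic regression and the nonconvex nonlinear least squares loss.

\begin{corollary}\label{cor:glm}
Suppose in addition that each $f_i$ is convex or has the form $\phi_i(a_i^Tw)$. Take $K=4$ and replace {\tt Cut} by the bisection of Lemma~\ref{lem:para}(a). Then the bound in Theorem~\ref{thm:nc} improves to $\cO(\sqrt n\Delta_0/\eps^2+nd\ell+d\ell^2)$, and the first factor in Theorem~\ref{thm:pl} improves to $\cO(\sqrt n/\mu+nd\ell+d\ell^2)$.
\end{corollary}

\section{A Lower Bound}\label{sec:lb}

If $D_*$ is known and $\Delta_0/\eps^2$ is constant, then $\cO(n)$ queries suffice in every dimension. This fails when $D_*$ is unknown.

\begin{theorem}\label{thm:lb}
Let $n\ge1$, let $d$ exceed an absolute constant, and take diagonal blocks, $\alpha=1$ and $\Gamma=1+128d^5$. For every randomized algorithm that makes at most $d/40$ queries, there are an instance satisfying Assumption~\ref{as:main} with $P(w_0)=d/2$ and an admissible $D_*$ such that the output satisfies $\|\nabla P(\hat w)\|_{D_*^{-1}}^2\le P(w_0)/40$ with probability at most $1/3$.
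\end{theorem}

\section{Discussion}\label{sec:disc}

$\bullet$ Suppose that the $f_i$ are $L$-smooth and $P$ has Euclidean PL constant $\mu_0$. Rescale the features by a positive diagonal matrix $S$, so that the losses become $f_i(Sw)$. If $[\alpha,\Gamma]$ contains the entries of $LS^2$, then $LS^2$ is admissible and Assumption~\ref{as:pl} holds with $\mu=\mu_0/L$. The leading term in Theorem~\ref{thm:pl} is $\ell\sqrt nL/\mu_0$, which depends on $S$ only through $\ell$. The bounds for unscaled methods can grow by the condition number of $S^2$, which is $10^{12}$ for the widest scaling tested in \cite{sadiev}.

$\bullet$ For diagonal $D_*$ we have $\|g\|_1^2\le\tr(D_*)\|g\|_{D_*^{-1}}^2$. So Theorem~\ref{thm:nc} also bounds the $\ell_1$ criterion of \cite{liu,jiang,xie}, with the smallest admissible trace. With a single block, the leading term is invariant, up to $\ell$, under all linear changes of variables.

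$\bullet$ Nonnegativity cannot be dropped from Lemma~\ref{lem:cut}, as the example $\lambda x_1x_2$ shows. We do not know whether Theorem~\ref{thm:nc} holds for some other algorithm when only $P$ is bounded below.

$\bullet$ The additive term is not known to be tight. The lower bound is $\Omega(d)$ and the upper bound is $\tilde\cO(nd+d^7)$. The procedure {\tt Cut} uses polynomially many arithmetic operations and eigendecompositions, but it is not meant for practical use, and we report no experiments. Our guarantees concern the updates \eqref{eq:updates}, and make no claim about the moving-average Hutchinson preconditioner of \cite{sadiev}.

\section{Conclusion}\label{sec:conc}

For smooth nonnegative losses, a variance-reduced method can match the rate of the best fixed preconditioner without convexity and without knowing that preconditioner. The cost is one logarithmic factor and an additive term that depends only logarithmically on the accuracy and the scaling. It remains open to find the true order of the additive term, and to decide whether the logarithmic factor is necessary.

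\appendix

\section{Proof of Lemma~\ref{lem:learn}}

We use the trace and determinant potential of Byrd and Nocedal \cite{byrd},
\[
\Phi(D)=\tr(D_*^{-1}D)-\log\det(D_*^{-1}D)-d=\sum_j(\lambda_j-\log\lambda_j-1)\ge0,
\]
where the $\lambda_j$ are the eigenvalues of $D_*^{-1}D$. Initially $\Phi\le d\log(\Gamma/\alpha)\le d\ell$.

For $v\ne0$ put $U=\Pi(vv^T)/\|v\|^2_{D^{-1}}$ and $\varrho(v)=\|v\|^2_{D_*^{-1}}/\|v\|^2_{D^{-1}}$. Both $D$ and $D_*$ are block diagonal. Hence $\tr(D_*^{-1}U)=\varrho(v)$, and $V=D^{-1/2}UD^{-1/2}$ is positive semidefinite with trace one. It follows that $\det(I+V)\ge2$ and $\det(I-V/2)\ge1/2$.

Therefore {\tt Tighten} with a cut changes $\Phi$ by at most $\frac14-\log2\le-0.44$. Subtracting $U/2$ in {\tt Relax} changes $\Phi$ by at most $\log2-\varrho(g)/2$. Raising an eigenvalue $\lambda<\alpha$, with unit eigenvector $z$, to $\alpha$ changes $\Phi$ by
\[
(\alpha-\lambda)z^TD_*^{-1}z-\log(\alpha/\lambda)\le1-\lambda/\alpha+\log(\lambda/\alpha)\le0 .
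\]
So at any time, if {\tt Tighten} has been applied $T$ times,
\[
\Phi(D)+0.44\,T+\frac12\sum_k\varrho(g_k)\le d\ell+2d\ell\log2\le2.4\,d\ell .
\]
This gives (b) and (c). Since $\lambda-\log\lambda-1\ge\lambda/2-1$, every $\lambda_j$ is at most $4.8d\ell+2\le8d\ell$. The bound $D\succeq\alpha I$ holds by construction, which completes (a). \qed

\section{Proof of Lemma~\ref{lem:cut}}

After the change of variables $x\mapsto D^{1/2}x$ we may assume $D=I$. A cut $v$ in the new variables gives the cut $D^{1/2}v$ in the old ones. Every admissible matrix now satisfies
\begin{equation}\label{eq:range}
(8d\ell)^{-1}I\preceq D_*\preceq e^\ell I .
\end{equation}
Write $f=f_i$. Applying the descent lemma at $x-D_*^{-1}\nabla f(x)$ and using $f\ge0$ gives the first inequality below. The second follows from the first, the descent lemma and \eqref{eq:range}:
\begin{equation}\label{eq:self}
\|\nabla f(x)\|^2_{D_*^{-1}}\le2f(x),\qquad f(z)\le2f(x)+e^\ell\|z-x\|^2 .
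\end{equation}

Let $N=C\ell$, where $C$ is a large absolute constant, and set
\begin{gather*}
K=2560N,\qquad\delta=\frac1N,\qquad\sigma^2=\frac1{4N},\qquad\nu=\frac{\delta\sigma^2}{32},\qquad\gamma=\frac1{192d\ell},\\
J=\Big\lceil\frac8{\gamma\nu}\Big\rceil,\qquad\rho=\frac1{J\sqrt\gamma},\qquad G=\frac{16Nd}{\sqrt\gamma},\qquad M=\Big\lceil N\Big(\frac{64G}{\gamma\delta}\Big)^2\Big\rceil .
\end{gather*}
Each of these numbers and its reciprocal is at most a fixed power of $dN$. Their logarithms are thus $\cO(\ell+\log N)$, with a constant independent of $C$. This is an arbitrarily small fraction of $N$ when $C$ is large.

We use three standard facts.
\begin{enumerate}
\item[(F1)] A centered Gaussian vector $X$ with $\EE\|X\|^2\le V$ has $\EE\exp(\|X\|^2/(4V))\le\sqrt2$, so $\Pr[\|X\|^2>NV]\le\sqrt2e^{-N/4}$. The mean of $M$ independent squared standard normal variables is below $3/4$ with probability at most $e^{-M/64}$ \cite{laurent}.
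\item[(F2)] Let $\mathcal Q=\{Q\succeq0:\tr Q\le1\}$, and let $H_1,\dots,H_M$ be symmetric with $\|H_k\|_F\le G$. Let $Q_1=0$, and let $Q_{k+1}$ be the Frobenius projection of $Q_k-H_k/(G\sqrt M)$ onto $\mathcal Q$. Then $\sum_k\ip{H_k}{Q_k-Q}\le G\sqrt M$ for all $Q\in\mathcal Q$ \cite{zinkevich}.
\item[(F3)] A sum of $M$ martingale differences in a Hilbert space, each of norm at most $c$, has norm greater than $c\sqrt{2NM}$ with probability at most $2e^{-N}$ \cite{pinelis}.
\end{enumerate}

\subsection{From a failed test to a parallelogram}

A \emph{parallelogram} is a triple $(c,u,q)$ of vectors with $u,q\ne0$. The vectors $u$ and $q$ may be parallel. Its vertices are $p_{ab}=c+au+bq$ for $a,b\in\{\pm1\}$. For a function $F$, define its \emph{mixed difference} $h$, \emph{curvature} $\kappa$ and \emph{score} $S$ by
\[
h=\sum_{a,b}ab\,F(p_{ab}),\qquad\kappa=\frac{|h|}{\|u\|\|q\|},\qquad S=\frac{|h|}{(\|u\|\|q\|)^{1-\delta}}=\kappa^{1-\delta}|h|^\delta .
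\]

\begin{lemma}\label{lem:para}
Let $\nabla F$ be $\Lambda$-Lipschitz, where $\Lambda=5e^\ell$, and let $F$ fail a test $(x,y,r)$ at level $A\ge4$. With $\cO(\ell)$ queries one can find
\begin{enumerate}
\item[(a)] points $x',y'$ on the segment $[x,y]$ with $\|\nabla F(y')-\nabla F(x')\|>A\|y'-x'\|$;
\item[(b)] a parallelogram with vertices within $2r$ of $x$, with $\kappa\ge2A$ and $|h|\ge e^{-7\ell}A^2r^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E(y,x)=F(y)-F(x)-\ip{\nabla F(x)}{y-x}$. If the gradient inequality fails for $(x,y,r)$, stop. Otherwise $|E(y,x)|=A'r^2$ with $A'>A$. Let $z$ be the midpoint. If the gradient inequality fails for $(x,z,r/2)$, stop. Otherwise the identity
\[
E(y,x)=E(y,z)+E(z,x)+\ip{\nabla F(z)-\nabla F(x)}{y-z}
\]
shows that one of the two halves has $|E|\ge\frac38A'r^2=\frac32A'(r/2)^2$. Repeat on that half with radius $r/2$.

The ratio $A'$ grows by a factor of at least $3/2$ each time and never exceeds $\Lambda/2$. So there are at most $2.47\ell$ repetitions. We end with a triple $(x',y',r')$ such that $\|y'-x'\|\le r'$ and $r'\ge e^{-2.1\ell}r$, and such that $g=\nabla F(y')-\nabla F(x')$ has $\|g\|>Ar'$. This proves (a).

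Put $s=g/(2\Lambda)$, so that $\|s\|\le r/2$. By smoothness,
\[
F(y'+s)-F(y')-F(x'+s)+F(x')\ge\ip gs-\Lambda\|s\|^2=\tfrac12\|g\|\|s\|=\frac{\|g\|^2}{4\Lambda}.
\]
The left side is the mixed difference of a parallelogram with half-sides $(y'-x')/2$ and $s/2$. Its curvature is at least $2\|g\|/r'\ge2A$. Since $\ell\ge2$, also $h\ge A^2r^2e^{-5.2\ell}/20\ge e^{-7\ell}A^2r^2$.
\end{proof}

\subsection{The range of the score}

Apply Lemma~\ref{lem:para} to the given failed test of $f$. This yields a parallelogram with $\kappa_0\ge2K$ and $|h_0|\ge e^{-7\ell}K^2r^2$. Let $S_0$ be its score. By \eqref{eq:self} and the hypothesis on $f(x)$, the values of $f$ at its vertices are at most $B=3e^{4\ell}K^2r^2$.

From now on we work with the bounded function $F=\psi\circ f$, where $\psi(t)=t$ for $t\le B$ and $\psi(t)=2B-B^2/t$ for $t\ge B$. It equals $f$ at those four vertices, and one query to $f$ answers one query to $F$. We have $0\le F\le2B$. The derivative $\psi'$ is Lipschitz, and $\psi'(t)+2t|\psi''(t)|\le5$ for $t\ne B$. Differentiating $\nabla F=\psi'(f)\nabla f$ along a segment and using \eqref{eq:self} gives
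\begin{equation}\label{eq:Fsmooth}
\|\nabla F(x)-\nabla F(y)\|_{D_*^{-1}}\le5\|x-y\|_{D_*}\quad\text{for all $x,y$ and all admissible }D_* .
\end{equation}
In particular $\nabla F$ is $5e^\ell$-Lipschitz, so Lemma~\ref{lem:para} applies to $F$. Every parallelogram for $F$ has $\kappa\le20e^\ell$ and $|h|\le4B\le e^{13\ell}|h_0|$. For large $C$ it follows that
\begin{equation}\label{eq:score}
S\le e^\ell S_0\ \text{ always},\qquad\text{and}\qquad S\ge S_0\ \Longrightarrow\ \kappa\ge\kappa_0e^{-13\ell/(N-1)}\ge K .
\end{equation}

\subsection{The procedure}

{\tt Cut} runs in phases, starting from the parallelogram above. A phase begins with a parallelogram $(c,u,q)$ of score $S\ge S_0$. By exchanging $u$ and $q$ and changing the sign of $u$, we may assume that $\|q\|\le\|u\|$ and $h>0$.

To simplify the formulas, replace $F$ by $F(\|q\|\,\cdot)/\|q\|^2$ for the duration of the phase. This preserves \eqref{eq:Fsmooth} and all curvatures, and multiplies all scores by a common factor. In these units $\|q\|=1$, and by \eqref{eq:score}
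\begin{equation}\label{eq:hK}
h=\kappa\|u\|\ge\kappa\ge K .
\end{equation}
Set $Q_1=0$. Round $k=1,\dots,M$ of the phase has four steps.

\begin{enumerate}
\item Draw independently $\zeta\sim\mathcal N(0,\sigma^2)$ and $\chi\sim\mathcal N(0,\sigma^2(I/d+Q_k/\gamma))$. Put $z_b=\chi+b\zeta q$ for $b=\pm1$. Each $z_b$ has law $\mathcal N(0,\Sigma_k)$, where
\[
\Sigma_k=\sigma^2\big(qq^T+I/d+Q_k/\gamma\big).
\]
Give up unless $|\zeta|\le\frac12$ and both $z_b$ satisfy $\|z_b\|\le\gamma^{-1/2}$ and $\|\Sigma_k^{-1}z_b\|\le2Nd$.

\item The two parallelograms $(c\pm\chi,\,u,\,(1\pm\zeta)q)$ have vertices $p_{ab}\pm z_b$. If one of them has score at least $(1+\nu)S$, start a new phase from it.

\item For all $a,b$, both signs, and $j=0,\dots,J-1$, test $F$ at level $2h$ on
\[
\big(p_{ab}\pm\tfrac jJz_b,\ \ p_{ab}\pm\tfrac{j+1}Jz_b,\ \ \rho\big).
\]
If a test fails, start a new phase from the parallelogram given by Lemma~\ref{lem:para}(b).

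\item With $\sym(X)=(X+X^T)/2$, define
\[
g_{ab}(z)=\frac1J\sum_{j=0}^{J-1}\Big(\nabla F\big(p_{ab}+\tfrac jJz\big)-\nabla F\big(p_{ab}-\tfrac jJz\big)\Big),\qquad
H_{ab}(z)=\sym\big(g_{ab}(z)\,z^T\Sigma_k^{-1}\big).
\]
Set $H_k=-\frac1h\sum_{a,b}ab\,H_{ab}(z_b)$, and compute $Q_{k+1}$ as in (F2).
\end{enumerate}
If all $M$ rounds are completed, return a unit eigenvector $v$ for the largest eigenvalue of $\bar H=\frac1M\sum_kH_k$.

\subsection{The number of queries}

By Lemma~\ref{lem:para} and \eqref{eq:hK}, a parallelogram found in Step~3 has curvature at least $4h\ge4\kappa$ and mixed difference at least $e^{-7\ell}\rho^2h$. For large $C$ its score is at least $4^{1-\delta}(e^{-7\ell}\rho^2)^\delta S\ge2S$. So every new phase multiplies the score by at least $1+\nu$. By \eqref{eq:score} there are at most $2\ell/\nu+1=\cO(\ell^3)$ phases. Each uses $\cO(MJ)=\cO(d^5\ell^8\cdot d\ell^3)$ queries, for a total of $\cO(d^6\ell^{14})$.

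We have $\tr\Sigma_k\le2\sigma^2/\gamma$ and $\tr\Sigma_k^{-1}\le d^2/\sigma^2$. By (F1), a given round gives up with probability at most $8e^{-N/4}$.

\subsection{The matrix $\bar H$ is large and nearly positive semidefinite}

Suppose that $z=z_b$ satisfies the two norm bounds of Step~1 and that the tests at the vertex $p_{ab}$ pass. Summing the test inequalities along the two rays gives
\begin{gather}
\|g_{ab}(z)\|\le2hJ\rho=\frac{2h}{\sqrt\gamma},\qquad\text{hence}\qquad\|H_{ab}(z)\|_F\le\frac{hG}4,\label{eq:Hbound}\\
\big|\ip{g_{ab}(z)}z-\big(F(p_{ab}+z)+F(p_{ab}-z)-2F(p_{ab})\big)\big|\le4hJ\rho^2=\frac{4h}{J\gamma}\le\frac{h\nu}2 .\label{eq:quad}
\end{gather}
In particular $\|H_k\|_F\le G$ in every completed round.

Consider a completed round, and let $h_\pm$ be the mixed differences of the two parallelograms in Step~2. Neither was accepted, so $h_\pm\le h(1+\nu)(1\pm\zeta)^{1-\delta}$. The binomial series gives $(1+\zeta)^{1-\delta}+(1-\zeta)^{1-\delta}\le2-\delta\zeta^2/2$. Thus
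\[
h_++h_--2h\le h\,(2\nu-\delta\zeta^2/2).
\]
Since $\ip{H_{ab}(z)}{\Sigma_k}=\ip{g_{ab}(z)}z$, summing \eqref{eq:quad} over the vertices with the signs $ab$ gives
\[
\ip{H_k}{\Sigma_k}\ge-\frac{h_++h_--2h}h-2\nu\ge\frac{\delta\zeta^2}2-4\nu=\frac{\delta\zeta^2}2-\frac{\delta\sigma^2}8 .
\]

By (F1), except with probability $e^{-M/64}$, either the phase is not completed or the mean of its $M$ values $\zeta^2$ is at least $\frac34\sigma^2$. Consider a completed phase with this property. Write $\lambda_+=\lambda_{\max}(\bar H)$ and $\lambda_-=\max\{0,-\lambda_{\min}(\bar H)\}$, so that $\min_{Q\in\mathcal Q}\ip{\bar H}Q=-\lambda_-$. By (F2) and $G/\sqrt M\le\gamma\delta/8$,
\[
\frac\delta4\le\frac1{M\sigma^2}\sum_k\ip{H_k}{\Sigma_k}
=q^T\bar Hq+\frac{\tr\bar H}d+\frac1{\gamma M}\sum_k\ip{H_k}{Q_k}
\le2\lambda_+-\frac{\lambda_-}\gamma+\frac\delta8 .
\]
Therefore
\begin{equation}\label{eq:psd}
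\lambda_+\ge\delta/16\qquad\text{and}\qquad\lambda_-\le2\gamma\lambda_+ .
\end{equation}

\subsection{The matrix $\bar H$ is dominated by every admissible matrix}

This step is a truncated form of Gaussian integration by parts. Truncation is needed because $F$ may have very large curvature at points that are never sampled.

Condition on the history before round $k$. Write $\EE_k$ for the conditional expectation and $\Sigma=\Sigma_k$. Let $\pi_k$ be the conditional probability that the round is not completed. Let $\mathcal G_{ab}$ be the set of vectors $z$ that satisfy the two norm bounds of Step~1 and for which all tests at $p_{ab}$ pass. Then $\Pr[z_b\notin\mathcal G_{ab}]\le\pi_k$. Define
\[
\tilde H_{ab}(z)=H_{ab}(z)\mathbf 1\{z\in\mathcal G_{ab}\},\qquad\tilde H_k=-\frac1h\sum_{a,b}ab\,\tilde H_{ab}(z_b).
\]
For rounds that are never started put $\tilde H_k=0$ and $\pi_k=0$. By \eqref{eq:Hbound}, $\|\tilde H_k\|_F\le G$ always. In a completed round $\tilde H_k=H_k$.

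Fix $s\ne0$ and an admissible $D_*$. For $z\sim\mathcal N(0,\Sigma)$ let
\[
\beta=s^T\Sigma^{-1}s,\qquad t=s^T\Sigma^{-1}z/\beta,\qquad z'=z-2ts .
\]
The map $z\mapsto z'$ is a reflection for the inner product given by $\Sigma^{-1}$, so $z'$ has the law of $z$. Also $s^T\Sigma^{-1}z'=-\beta t$ and $\EE[\beta t^2]=1$. By \eqref{eq:Fsmooth}, the map $g_{ab}$ is $5$-Lipschitz from $\|\cdot\|_{D_*}$ to $\|\cdot\|_{D_*^{-1}}$. Hence, if $z$ and $z'$ both lie in $\mathcal G_{ab}$,
\[
\big|s^T\tilde H_{ab}(z)s+s^T\tilde H_{ab}(z')s\big|=\big|\ip{g_{ab}(z)-g_{ab}(z')}s\big|\,\beta|t|\le10\,\beta t^2\|s\|_{D_*}^2 .
\]
The opposite case has probability at most $2\pi_k$, and there the left side is at most $\frac{hG}4\|s\|^2$. Taking expectations and halving gives $|\EE\,s^T\tilde H_{ab}(z)s|\le5\|s\|^2_{D_*}+\pi_k\frac{hG}4\|s\|^2$. We sum over the four vertices and use $h\ge K$ to obtain
\[
\EE_k\tilde H_k\preceq\frac{20}KD_*+\pi_kG\,I .
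\]

The process $\mathbf 1\{\text{rounds }1,\dots,k\text{ are completed}\}\exp(\pi_1+\dots+\pi_k)$ is a supermartingale. So the probability that the phase is completed with $\sum_k\pi_k>N$ is at most $e^{-N}$. By (F3), $\|\sum_k(\tilde H_k-\EE_k\tilde H_k)\|_F\le2G\sqrt{2NM}$ except with probability $2e^{-N}$. Neither exceptional event involves $D_*$. Outside them, a completed phase satisfies, for every admissible $D_*$,
\begin{equation}\label{eq:dom}
\bar H\preceq\frac{20}KD_*+\Big(\frac{GN}M+2G\sqrt{\frac{2N}M}\Big)I\preceq\frac{20}KD_*+\frac{\gamma\delta}{16}I .
\end{equation}

\subsection{The output is a cut}

The total number of rounds is at most a fixed power of $dN$. For large $C$, the probability that {\tt Cut} gives up, or that an exceptional event occurs in some phase, is therefore at most $e^{-6\ell}$. Otherwise the last phase is completed and satisfies \eqref{eq:psd} and \eqref{eq:dom}. Then
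\[
\lambda_+vv^T\preceq\bar H+\lambda_-I\preceq\frac{20}KD_*+3\gamma\lambda_+I .
\]
Divide by $\lambda_+\ge\delta/16$ and use \eqref{eq:range}:
\[
vv^T\preceq\Big(\frac{320}{K\delta}+24\gamma d\ell\Big)D_*=\frac14D_* .
\]
This is equivalent to $v^TD_*^{-1}v\le\frac14=\frac14\|v\|^2$. It holds for every admissible $D_*$, so $v$ is a cut. The lemma holds with $C_0=2560C$. \qed

\section{\texttt{Rescaled SARAH}}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
Use coordinates in which $D=I$, and recall that $Kr=\tau$. Let $T\le m$ be the number of inner steps, so $y=x_T$. Let $\xi_{i,t}$ be the projection of $\nabla f_i(x_{t+1})-\nabla f_i(x_t)$ onto the ball of radius $\tau$. Define
\[
g_{i,t}=\nabla f_i(w)+\sum_{k<t}\xi_{i,k},\qquad\bar g_t=\frac1n\sum_ig_{i,t},\qquad\tilde v_t=v_0+\sum_{k<t}\frac1m\sum_{i\in I_k}\xi_{i,k}.
\]
The difference $\tilde v_t-\bar g_t$ is a martingale whose increments have second moment at most $\tau^2/m$. By Doob's inequality, $\max_{t\le T}\|\tilde v_t-\bar g_t\|\le3\tau$ except with probability $1/9$.

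Let $n_t$ be the number of components that would fail the test $(x_t,x_{t+1},r)$. It is determined before $I_t$ is drawn, and $I_t$ misses all these components with probability at most $e^{-mn_t/n}$. So the indicator that no sampled test has failed before time $t$, multiplied by $\exp(\frac mn\sum_{k<t}n_k)$, is a supermartingale. The probability that no sampled test fails and $\sum_{t<T}n_t>2n/m$ is therefore at most $e^{-2}$.

Since $1/9+e^{-2}<1/4$, it suffices to show that one of the three conditions holds outside these two events. If a test fails, we are done. Otherwise $v_t=\tilde v_t$ for all $t\le T$. Call $i$ \emph{rough} if it would fail the test of some step $t<T$. The rough components form a fraction of at most $2/m$.

If $i$ is not rough, then $g_{i,t}=\nabla f_i(x_t)$ for all $t\le T$. For every $i$ we have $\|g_{i,t}-\nabla f_i(w)\|\le t\tau$, and the final test gives $\|\nabla f_i(y)-\nabla f_i(w)\|\le m\tau$. Hence $\|\nabla P(y)-\bar g_T\|\le\frac2m\cdot2m\tau=4\tau$. If $\|v_T\|\le8\tau$, then $\|\nabla P(y)\|\le15\tau$, which is the condition in Step~\ref{l:flat}.

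Otherwise $T=m$. Put $Z_i=\sum_{t<m}\ip{g_{i,t}}{x_{t+1}-x_t}$. Since $\|v_t\|>8\tau$ and $\|v_t-\bar g_t\|\le3\tau$, the mean of the $Z_i$ is at most $-5mr\tau$. If $i$ is not rough, summing the test inequalities of the $m$ steps gives $f_i(y)-f_i(w)\le Z_i+mr\tau$. If $i$ is rough, the final test gives
\[
f_i(y)-f_i(w)\le\ip{\nabla f_i(w)}{y-w}+m^2r\tau\le Z_i+\tfrac32m^2r\tau .
\]
Averaging over $i$ yields $P(y)-P(w)\le(-5+1+3)mr\tau=-mr\tau$, which is the condition in Step~\ref{l:desc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nc}]
We first check the hypotheses of Lemma~\ref{lem:cut} at a call of {\tt Cut}, assuming that all earlier calls returned cuts. The bounds on $D$ follow from Lemma~\ref{lem:learn}(a). The value $P(w)$ never increases and the losses are nonnegative, so $f_i(w)\le nP(w_0)$. The first point $x$ of any test satisfies $\|x-w\|_D\le mr$. Using the argument for \eqref{eq:self} with $D_*\preceq(\Gamma/\alpha)D$, and then \eqref{eq:ell},
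\[
f_i(x)\le2nP(w_0)+(\Gamma/\alpha)m^2r^2\le1352\,e^{\ell-2}\tau^2\le e^{4\ell}K^2r^2 .
\]
Every test has radius at least $r$, so Lemma~\ref{lem:cut} applies. Take a union bound over the first $6d\ell+1$ calls and use Lemma~\ref{lem:learn}(b). With probability at least $1-\frac12e^{-2\ell}$, all calls return cuts and there are at most $6d\ell$ of them. Together they use $\cO(d^7\ell^{15})$ queries.

Each execution of Step~\ref{l:desc} lowers $P$ by at least $m\tau^2/K$, and Step~\ref{l:flat} is executed at most $2d\ell$ times. So the number of epochs that meet one of the three conditions is at most
\[
R=\Big\lceil\frac{K\Delta_0}{m\tau^2}\Big\rceil+8d\ell .
\]
By Lemma~\ref{lem:epoch} and the Azuma--Hoeffding inequality, the probability that $4R$ epochs are run and at most $R$ of them meet a condition is at most $e^{-2R}\le\frac12e^{-2\ell}$. Outside these events the algorithm stops within $4R$ epochs. They use $\cO(nR)=\cO(K\sqrt n\Delta_0/\eps^2+nd\ell)$ queries.

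Finally, each $y\in\mathcal Y$ had $\|\nabla P(y)\|_{D^{-1}}\le15\tau$ when it was appended. By Lemma~\ref{lem:learn}(c), for every admissible $D_*$,
\[
\frac1{2d\ell}\sum_{y\in\mathcal Y}\|\nabla P(y)\|^2_{D_*^{-1}}\le3\cdot225\,\tau^2\le\eps^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pl}]
Every stage starts at a point with value at most $P(w_0)$, so $\ell_k$ satisfies \eqref{eq:ell} for stage $k$. Since $\ell_k\ge2+k\log2$, the conclusion of Theorem~\ref{thm:nc} holds in all stages with probability at least $1-\frac43e^{-4}\ge0.97$.

On this event the list of stage $k$ contains a point with $\|\nabla P\|^2_{D_*^{-1}}\le\eps_k^2$. By Assumption~\ref{as:pl}, its gap $P-P^*$ is at most $\eps_k^2/(2\mu)=\eps_{k+1}^2/\mu$. Thus the initial gap of each stage $k$ is at most $\eps_k^2/\mu$; for $k=0$ this holds because $\Delta_0\le P(w_0)$. Stage $k$ therefore uses $\cO(\ell_k\sqrt n/\mu+nd\ell_k+d^7\ell_k^{15})$ queries.

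The first stage with $\eps_k^2\le2\mu\eps$ produces a point with gap at most $\eps$. The number of stages up to that one is $\cO(\log\frac{2P(w_0)}{\mu\eps})$, and $\ell_k\le\ell$ in all of them.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:glm}]
Let $D_*$ be admissible and write $v=\nabla f_i(y)-\nabla f_i(x)$. We claim that
\[
\|v\|^2_{D_*^{-1}}\le|\ip v{y-x}| .
\]
For convex $f_i$ this is co-coercivity. Now let $f_i(w)=\phi(a^Tw)$ with $a\ne0$. Admissibility along the direction $D_*^{-1}a$ shows that $\phi'$ is $\|a\|_{D_*^{-1}}^{-2}$-Lipschitz. With $\theta=\phi'(a^Ty)-\phi'(a^Tx)$ we have $v=\theta a$ and $\theta^2\|a\|^2_{D_*^{-1}}\le|\theta|\,|a^T(y-x)|$, which is the claim.

From a failed test at level $4$, Lemma~\ref{lem:para}(a) gives, with $\cO(\ell)$ queries, a pair with $\|v\|_{D^{-1}}>4\|y-x\|_D$. By the claim and the Cauchy--Schwarz inequality, $v$ is a cut. Lemmas~\ref{lem:learn} and~\ref{lem:epoch} hold for any $K$, so the two preceding proofs apply with $K=4$ and with $\cO(\ell)$ queries per cut.
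\end{proof}

\section{Proof of Theorem~\ref{thm:lb}}

As in the classical lower bounds of \cite{ny}, we use a maximum whose gradient reveals few coordinates at a time. Let $E_1,\dots,E_d$ be independent standard exponential variables. Call coordinate $j$ \emph{stiff} if $E_j<1$, and in that case put $\theta_j=E_j/4$. Let $\omega=1/(4d)$ and $w_0=0$, and let all components equal
\[
f(x)=\tfrac12\|x-\mathbf 1\|^2+32d^4\,W(x),\qquad
W(x)=\max_p\Big\{\sum_{j\text{ stiff}}p_j(x_j-\theta_j)-\frac\omega2\|p\|^2\Big\}.
\]
The maximum is over $p\ge0$ supported on the stiff coordinates with $\sum_jp_j\le1$. Then $f\ge0$ and $f(0)=d/2$. The function $W$ depends only on the stiff coordinates. Its gradient is the maximizer $p$ and is $1/\omega$-Lipschitz. So the diagonal matrix $D_*$ with entries $1+128d^5$ on stiff coordinates and $1$ elsewhere is admissible.

The optimality conditions give $p_j=(x_j-\theta_j-\eta)_+/\omega$ for a multiplier $\eta\ge0$, with $\sum_jp_j=1$ if $\eta>0$. Two consequences are used below.
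\begin{enumerate}
\item[(i)] If $x_j-\theta_j\le x_k-\theta_k-\omega$ for some stiff $k$, then $p_j=0$.
\item[(ii)] If $x_k-\theta_k\ge\omega$ for some stiff $k$, then $\sum_jp_j=1$.
\end{enumerate}

\emph{What a solution must look like.} Suppose that $\|\nabla f(\hat w)\|^2_{D_*^{-1}}\le d/80$, and let $U=\{j:\hat w_j\ge1/2\}$. If $U$ contained a stiff coordinate, then by (ii) some $p_k\ge1/d$, and $\hat w_k\ge0$ for this $k$. That coordinate alone would contribute at least $(31d^3)^2/(129d^5)>d$ to the squared norm. So $U$ contains no stiff coordinate. Each non-stiff coordinate outside $U$ contributes more than $1/4$, so there are at most $d/20$ of them. For large $d$, at least $0.3d$ coordinates are non-stiff with probability at least $0.95$, and then $|U|\ge d/4$.

\emph{What the queries reveal.} Fix a deterministic algorithm that makes $k\le d/40$ queries. We answer them by scanning the intervals $[0,1)$, one per coordinate, from the left until $E_j$ is found. For a query $x$, lower a level $t$ from $+\infty$. Extend the scan of every coordinate whose $E_j$ has not yet been found up to $\min\{1,4(x_j-t)\}$. When a new $E_j$ is found, lower $t$ by a further $\omega$ and stop. If none is found, stop when everything has been scanned. By (i), the stiff coordinates that remain undiscovered have $p_j=0$, so the scan determines the answer.

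By memorylessness, the new length scanned before the first discovery has expectation at most $1$. The further lowering adds at most $4d\omega=1$. After the algorithm outputs $\hat w$, scan the intervals of the coordinates in $U$ until one more discovery is made or they are exhausted. The total scanned length has expectation at most $2k+1$.

If $|U|\ge d/4$ and $U$ contains no stiff coordinate, this length is at least $d/4$. By Markov's inequality the algorithm succeeds with probability at most $4(2k+1)/d+0.05\le1/3$ for large $d$. Averaging over the random bits of a randomized algorithm gives a fixed instance on which the same bound holds. \qed

\end{document}
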